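# Excitation Generated by Event-Triggered Boundary Control of Reaction-Diffusion PDE-ODE Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much excitation control updates supply, without a probing signal, to a reaction-diffusion PDE with a spatially varying coefficient that drives a controllable ODE of order $n$. First, take any initial state and any piecewise-constant input with dwell time $\tau$. On a fixed window around a jump of size $J$, the $k$th eigenvalue of the Gramian of the ODE regressor is at least $J^2e^{-\sqrt{2\pi k/\tau}}$, and the energy of the PDE state at the point $x$ is at least $J^2e^{-2(1-x)\sqrt{\pi/\tau}}$, up to powers of $\tau$. The first exponent is sharp for every $k$, and the second for all but countably many $x$. Second, let $n\ge2$ and fix a gain whose closed loop has a simple dominant complex pair, not shared with the open loop and present in the initial state. The switched dynamic trigger with a small threshold $\epsilon$ and dwell time at most $\epsilon$ then has mean event spacing of order $\epsilon$. It makes the normalized regressor persistently exciting, after a transient, at a level of exact order $\epsilon^2$. Periodic sampling at a comparable rate gives at most $e^{-c/\sqrt\epsilon}$. Along a real mode the trigger can fire periodically, and this advantage is lost.

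## I. Introduction

### A. State of the art

**Adaptive event-triggered control of parabolic cascades.** Yuan, Wang and Diagne [1] study an uncertain ODE actuated through a reaction-diffusion PDE with an unknown coefficient $\lambda(x)$. They combine backstepping, Lyapunov update laws and a switched dynamic trigger of the time-regularized type [2]. They aim at regulation, and note that batch least-squares identification [3] has not been developed for distributed coefficients. Exact identification is available for a constant coefficient together with a scalar ODE [4] or an unknown input gain [5]. These results show that certain Gramians are nonsingular, without estimating their size.

**Excitation by piecewise-constant inputs.** A held input on a uniform grid is informative for a finite-dimensional plant if its values are chosen to be persistently exciting [6]. Quantitative bounds exist in discrete time [7], and informativity in infinite dimensions is studied in [8]. On/off inputs have been used to identify heat equations with unknown initial states [9]. In an event-triggered loop, however, the designer chooses neither the values nor the switching times.

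**Identification in closed loop.** Time-invariant linear feedback can destroy identifiability. Nonlinear or switching feedback can restore it [10], as can measurements between samples [11]. In a cascade, diffusion attenuates the intersample ripple exponentially before it reaches the ODE. This suggests a question about the loop of [1] that, to our knowledge, has not been asked: *how much do the events reveal about the plant, and does a trigger reveal more than a clock?*

### B. Contributions

- **The worst-case excitation of one event.** Theorem 1 bounds every eigenvalue of the ODE regressor Gramian, and the PDE regressor at every point, with sharp exponents. It requires only a dwell time, so it also covers the adaptive loop of [1]. One nonzero jump makes batch least squares exact for $\lambda(\cdot)$, $A$ and $B$, with explicit error bounds.

- **An exponential separation between triggered and periodic sampling.** Theorem 2 treats a fixed gain with a dominant oscillatory mode. The averaged holding error of the trigger behaves like backlash: it jumps whenever the control signal reverses direction. This produces excitation that is polynomial in the event spacing, whereas a clock produces an exponentially small amount.

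- **The role of oscillation.** Proposition 1 shows that along a real mode the trigger has periodic solutions with exponentially small excitation.

Sections II and III give the setting and the input-output relations. Sections IV and V contain the two theorems, and Section VI applies them to the example of [1].

### C. Notation

We write $u[t]=u(\cdot,t)$ and $\partial=d/dt$. The $L^2$ norm is $\|\cdot\|$ and the $L^1$ norm is $\|\cdot\|_1$. The state $Z=(u,X)$ lies in $\mathcal H_0=L^2(0,1)\times\mathbb R^n$ or $\mathcal H_1=H^1(0,1)\times\mathbb R^n$, with norms $|\cdot|_0$ and $|\cdot|_1$. For a polynomial $N$, $|N|$ is the Euclidean norm of its coefficients. Our Fourier convention is $f(t)=\int\hat f(\omega)e^{-i\omega t}d\omega$.

Positive constants $c,C$ may change from line to line. They may depend on the plant, the gain, the window length and the fixed trigger parameters, but never on $\tau$, $h$ or $\epsilon$.

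## II. Problem Formulation

The plant is
$$
\dot X=AX+Bu(0,t),\qquad u_t=u_{xx}+\lambda(x)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t). \tag{1}
$$

**Assumption 1.** $\lambda\in C([0,1];\mathbb R)$, $q\in\mathbb R$, and $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^n$ is controllable.

This assumption holds throughout. The regressor of $[A\ B]$ is $z(t)=(X(t),u(0,t))\in\mathbb R^{n+1}$, and that of $\lambda(x)$ is $u(x,t)$. For a time interval $I$, set
$$
\Gamma(I)=\int_Izz^T\,dt,\qquad \gamma(x,I)=\int_Iu(x,t)^2\,dt,
$$
and let $\mu_1(I)\ge\dots\ge\mu_{n+1}(I)$ be the eigenvalues of $\Gamma(I)$.

A *gain* is a functional $\mathcal KZ=\int_0^1Hu\,dx+GX$ with $H\in C^1([0,1])$. The backstepping law of [1] is an example. The loop $U=\mathcal KZ$ is defined by a form on $\mathcal H_1$ that is coercive after a shift. Its generator $\mathcal A$ therefore has compact resolvent and generates an analytic semigroup on both spaces [12]. We write $\mathcal A_0$ when $\mathcal K=0$.

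If $U=\mathcal KZ-d$ and $R(t)=Z(t)-e^{t\mathcal A}Z(0)$, then on any fixed interval $[0,L]$,
$$
\begin{gathered}
\sup|R|_0+\|R\|_{L^2(\mathcal H_1)}\le C\|d\|,\qquad \|e^{t\mathcal A}Z(0)\|_{L^2(\mathcal H_1)}\le C|Z(0)|_0,\\
\sup|R|_1\le C\sup|d|.
\end{gathered}\tag{2}
$$
The first line is the usual energy estimate. The second holds because the boundary impulse response has $\mathcal H_1$ norm $O(t^{-3/4})$.

Given a continuous signal $U_c$, the *switched trigger* of [1] holds $U=U_c(t_j)$ on $[t_j,t_{j+1})$, with $t_0=0$ and $d=U_c-U$. Its events are defined by
$$
\begin{gathered}
\dot m=-\eta m+\kappa_1\|u[t]\|^2-\lambda_d\,d^2\,\mathbf 1_{\{t>t_j+\tau\}},\qquad t_{j+1}=\inf\{t\ge t_j+\tau:\ m(t)\le0\},\\
m(0)=0,\qquad m(t_j)=\omega_0J_j^2\quad(j\ge1).
\end{gathered}\tag{3}
$$
Here $J_j=d(t_j^-)$ is the jump of $U$, and $\eta,\kappa_1,\lambda_d,\omega_0,\tau>0$. By construction $m\ge0$.

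**Lemma 1.** Every event $t_j$, $j\ge1$, satisfies $\lambda_dJ_j^2\ge\kappa_1\|u[t_j]\|^2$.

*Proof.* If $m$ vanishes at the end of the dwell phase, then $u\equiv0$ during that phase and the claim is trivial. Otherwise $m$ reaches zero later, from above. Then $\dot m(t_j^-)\le0$, which is the claim. ∎

## III. Input-Output Relations

Let $\chi(s)=\det(s-A)$. The controller canonical form provides a linear function $\xi$ of $X$ with $u(0,t)=\chi(\partial)\xi$. It also provides a linear isomorphism $v\mapsto N_v$, from $\mathbb R^{n+1}$ onto the real polynomials of degree at most $n$, such that
$$
v^Tz=N_v(\partial)\xi .
$$

Let $\varphi(\cdot,s)$ solve $\varphi''+\lambda\varphi=s\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Put $\Delta(s)=\varphi'(1,s)+q\varphi(1,s)$ and $D=\chi\Delta$. These functions are entire in $s$ and bounded by $Ce^{C\sqrt{|s|}}$. The zeros of $\Delta$ and $\varphi(x,\cdot)$ are real, being eigenvalues of self-adjoint problems.

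The classical estimates [13, Ch. 1] are
$$
\varphi=\cosh(x\sqrt s)+O\big(|s|^{-1/2}e^{x\operatorname{Re}\sqrt s}\big),\qquad \Delta=\sqrt s\sinh\sqrt s+O\big(e^{\operatorname{Re}\sqrt s}\big).
$$
Hence, for large $|s|$ with $|\arg s|\le2\pi/3$, uniformly in $x\in[0,1]$,
$$
|\varphi(x,s)|\asymp e^{x\operatorname{Re}\sqrt s},\qquad |\Delta(s)|\asymp|s|^{1/2}e^{\operatorname{Re}\sqrt s}. \tag{4}
$$

Let $\mathcal G$ be the Gevrey class of compactly supported functions with $|\hat\phi(\omega)|\le Ce^{-c|\omega|^{3/4}}$ for some $c,C$. It is dense in $C_c^\infty$. Fix a real $\rho\in\mathcal G$ that is supported in $(-1,1)$ and equals $1$ near $0$.

If $E$ is entire and $|E(s)|\le Ce^{C\sqrt{|s|}}$, its power series defines an operator $E(-\partial)$ on $\mathcal G$. This operator is the Fourier multiplier $E(i\omega)$, and it does not enlarge supports. We define $E(\partial)f$ by the pairing $\phi\mapsto\int f\,E(-\partial)\phi$. The next lemma is a weak form of the flat parametrization of [14].

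**Lemma 2.** Consider any solution of (1), and let $y=N(\partial)\xi$ with $\deg N\le n$. Then
$$
N(\partial)U=D(\partial)y,\qquad \varphi(x,\partial)U=\Delta(\partial)u(x,\cdot). \tag{5}
$$
For each gain there is an entire function $F$, with the same growth, such that $d=\mathcal KZ-U$ satisfies
$$
N(\partial)d=F(\partial)y. \tag{6}
$$

*Proof.* See Appendix A. ∎

A *Floquet solution* with period $h\le1$ and exponent $\nu$ is a complex solution with $U=e^{\nu jh}$ on $[jh,(j+1)h)$ and $Z(t+h)=e^{\nu h}Z(t)$. Its *harmonics* are $s_l=\nu+2\pi il/h$, $l\in\mathbb Z$.

**Lemma 3.** Fix a bounded interval $I$ and a bound on $|\operatorname{Re}\nu|$, and let $\Omega$ be sufficiently large. Consider $\operatorname{Re}(\alpha Z)$, where $Z$ is a Floquet solution and $|\alpha|\le1$.

1. If a nonzero real polynomial of degree at most $k-1$ vanishes at all harmonics with $|\operatorname{Im}s_l|<\Omega$, then $\mu_k(I)\le Ce^{-\sqrt{2\Omega}}$.
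2. If $\varphi(x,\cdot)$ vanishes at these harmonics, then $\gamma(x,I)\le Ce^{-(1-x)\sqrt{2\Omega}}$.

*Proof.* Let $c_l$, $\xi_l$, $u_l$ be the Fourier coefficients of the periodic functions $e^{-\nu t}U$, $e^{-\nu t}\xi$, $e^{-\nu t}u$. Then $\sum|c_l|^2\le C$, and (1) gives
$$
u_l=\chi(s_l)\xi_l\,\varphi(\cdot,s_l),\qquad D(s_l)\xi_l=c_l .
$$
Let $N$, of degree at most $n$, be a multiple of the given polynomial. Then $N(\partial)\xi$ contains only harmonics with $|\operatorname{Im}s_l|\ge\Omega$. For these, $|N(s_l)/D(s_l)|\le C|N|e^{-\sqrt{\Omega/2}}$ by (4). Parseval's identity yields
$$
\|N(\partial)\xi\|_{L^2(I)}^2\le C|N|^2e^{-\sqrt{2\Omega}} .
$$
Such multiples form a space of dimension at least $n+2-k$, so the Courant–Fischer theorem proves the first claim. The second follows in the same way from $u_l(x)=c_l\varphi(x,s_l)/\Delta(s_l)$. ∎

## IV. Excitation by a Single Event

### A. Interpolation at the event times

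We isolate one event with a perturbed sine product, in the manner of Levinson [15].

**Lemma 4.** Let $\Sigma\subset\mathbb R$ contain $0$ and consist of at most $M$ points, at least $\tau$ apart. There is a function $S$ with $S(0)=1$ and $S=0$ on $\Sigma\setminus\{0\}$, such that $\operatorname{supp}\hat S\subset[-\pi/\tau,\pi/\tau]$ and $\|\hat S\|_1\le CM^2$.

*Proof.* Rescale so that $\tau=1$. Round each nonzero $t_j\in\Sigma$ toward zero to an integer $k_j$. These integers are distinct and nonzero, so
$$
S(t)=\frac{\sin\pi t}{\pi t}\prod_j\frac{1-t/t_j}{1-t/k_j}
$$
is entire, has exponential type $\pi$, and takes the required values. On $\operatorname{Im}t=1$, the $j$th factor has modulus at most $1+|t-k_j|^{-1}$, and $\sum_j|t-k_j|^{-1}\le2\log M+C$. Thus $|S(t)|\le CM^2/|t|$ on that line. The Paley–Wiener theorem completes the proof. ∎

### B. Main result

**Theorem 1.** Fix $T>0$. Consider any solution of (1) on $I=(t_*-T,t_*+T)$ with piecewise-constant input. Suppose that the jumps are at least $\tau\in(0,1]$ apart, and that the jump at $t_*$ is $J$. There is an exponent $a$, depending only on $n$, for which the following hold.

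(a) For $1\le k\le n+1$,
$$
\mu_k(I)\ge c\,\tau^{a}\,e^{-\sqrt{2\pi k/\tau}}\,J^2 .
$$

(b) For every $x\in[0,1]$,
$$
\gamma(x,I)\ge c\,\tau^{12}\,e^{-2(1-x)\sqrt{\pi/\tau}}\,J^2 .
$$

(c) For each $k$ and all small $\tau$, some such solution with $J\neq0$ satisfies
$$
\mu_k(I)\le C\tau^{-2}e^{-\sqrt{2\pi k/\tau}}J^2 .
$$
For all but countably many $x$ and all small $\tau$, some such solution with $J\ne0$ satisfies
$$
\gamma(x,I)\le C_x\tau^{-2}e^{-2(1-x)\sqrt{\pi/\tau}}J^2 .
$$

The constant $c$ does not depend on $x$, the initial state, or the sizes and positions of the other jumps.

*Proof.* Take $t_*=0$.

(a) Let $N=\sum_{i<k}N_is^i$ be real with $|N|=1$, and put $y=N(\partial)\xi$. Apply Lemma 4 to the jump times in $I$, so that $\|\hat S\|_1\le C\tau^{-2}$. Let $Q$ be the Taylor polynomial of degree $k-1$ at $0$ of
$$
S(t)^{-k}\sum_{i<k}N_i\frac{(-t)^i}{i!}.
$$
Since $S(0)=1$ and $|S^{(i)}(0)|\le C\tau^{-2-i}$, the coefficients of $Q$ are bounded by $C$ times a fixed power of $1/\tau$.

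Set $\phi(t)=\rho(t/T)Q(t)S(t)^k$. Then $(-\partial)^i\phi(0)=N_i$ for $i<k$, and $\phi$ vanishes to order $k$ at every other jump. Hence $N(-\partial)\phi$ equals $1$ at $0$ and $0$ at the other jumps. Testing the first identity in (5) with $\phi'$ gives
$$
-J=\int_Iy\;D(-\partial)\phi'\,dt .
$$
The weight $w(\omega)=(1+|\omega|)^{n+2}e^{\sqrt{|\omega|/2}}$ is submultiplicative, and $S^k$ has spectrum in $[-k\pi/\tau,k\pi/\tau]$. By (4),
$$
\sup|D(-\partial)\phi'|\le C\|w\hat\phi\|_1\le C\,|Q|\,w(k\pi/\tau)\,\|\hat S\|_1^k\le C\tau^{-a/2}e^{\sqrt{k\pi/(2\tau)}} .
$$
This bounds $\|y\|$ from below on a $k$-dimensional space of polynomials. The Courant–Fischer theorem gives (a).

(b) See Appendix B.

(c) A Floquet solution with period $\tau$ exists whenever $e^{\nu\tau}$ is outside the spectrum of $e^{\tau\mathcal A_0}$, and it is real when $e^{\nu\tau}$ is real. Choose $\sigma>0$ to the right of the spectrum of $\mathcal A_0$. Take $\nu=\sigma$ for even $k$ and $\nu=\sigma+i\pi/\tau$ for odd $k$.

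The harmonics are $\sigma+i\pi l/\tau$ with $l\equiv k\pmod2$. Exactly $k-1$ of them have $|l|<k$, and this set is closed under conjugation. Lemma 3 applies with $\Omega=k\pi/\tau$, and $|J|=|1\mp e^{-\sigma\tau}|\ge c\tau$.

For $x>0$, the function $\varphi(x,\cdot)$ has a real zero $\sigma$. Each $\varphi(\cdot,s)$ has finitely many zeros, so $\sigma\notin\{0\}\cup D^{-1}(0)$ except for countably many $x$. For small $\tau$, the Floquet solution with $\nu=\sigma$ then exists. Apply Lemma 3 with $\Omega=2\pi/\tau$. ∎

**Corollary 1.** If $J\neq0$ in Theorem 1, batch least squares on $I$ is exact:
$$
[A\ B]=\Big(\int_I\dot Xz^Tdt\Big)\Gamma(I)^{-1},\qquad \lambda(x)=\frac{\int_I(u_t-u_{xx})\,u\,dt}{\gamma(x,I)}\quad(0<x<1).
$$
Errors of $L^2(I)$ norm $\delta$ in the signals $\dot X$ and $(u_t-u_{xx})(x,\cdot)$ change these estimates by at most $\delta\mu_{n+1}^{-1/2}$ and $\delta\gamma^{-1/2}$, respectively.

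*Proof.* Both Gramians are invertible by Theorem 1. The formulas follow from (1), and the error bounds from the Cauchy–Schwarz inequality. ∎

By Lemma 1, this applies at every event $t_j\ge T$ of (3) with $u[t_j]\ne0$. It does not matter how the continuous signal $U_c$ is generated, so adaptive and neural-operator controllers are included.

## V. Persistent Excitation in Closed Loop

### A. Small holding errors

From now on $U_c=\mathcal KZ$ for a fixed gain, which need not have been designed for the true plant. Keep $\eta,\kappa_1,\omega_0$ fixed, and take
$$
\lambda_d=\epsilon^{-2},\qquad 0<\tau\le\epsilon . \tag{7}
$$
The stability conditions in [1] allow both large $\lambda_d$ and small $\tau$.

Integration by parts gives $\dot U_c=\mathcal LZ+H(1)U$, where $\mathcal L$ is bounded on $\mathcal H_1$. Let $s$ be an update time of any sampling rule. Then (2), applied to the open loop, and Gronwall's inequality give
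$$
|Z|_1+|U|+|\dot U_c|\le C|Z(s)|_1\quad\text{on }[s,s+L]. \tag{8}
$$

**Lemma 5.** Under (3) and (7), let $s$ be an event time with $m(s)\le|Z(s)|_1^2$. On $[s,s+L]$,
$$
\|d\|\le C\epsilon\,|Z(s)|_1,\qquad \sup|d|\le C\epsilon^{2/3}|Z(s)|_1 .
$$

*Proof.* Normalize $|Z(s)|_1=1$. By (8), $\sum|J_j|\le C$, so the resets add at most $C$ to $m$. Integrating (3) and using $m\ge0$ shows that the integral of $d^2$ outside the dwell phases is at most $C\epsilon^2$. Inside them, $|d|\le C\tau\le C\epsilon$. Finally, for $t\in[t_j,t_{j+1})$,
$$
|d(t)|^3\le3\int_{t_j}^td^2|\dot U_c|\le C\epsilon^2 . \qquad∎
$$

**Lemma 6.** Let $\nu$ be an algebraically simple eigenvalue of $\mathcal A$, with an eigenvector $Z_\nu$ satisfying $\mathcal KZ_\nu=1$. For small $h$, the loop sampled at $t_j=jh$ has a Floquet solution $Z_h$ with bounded exponent $\nu_h$, real if $\nu$ is real. As $h\to0$, $Z_h(t)\to e^{\nu t}Z_\nu$ in $\mathcal H_1$, uniformly on bounded intervals.

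*Proof.* By (8), $|d|\le Ch|Z(0)|_1$ on bounded intervals. By (2), the solution operator $M_h(t)$ is therefore within $Ch$ of $e^{t\mathcal A}$ in the operator norm of $\mathcal H_1$.

Only finitely many eigenvalues share the real part of $\nu$. We can thus choose $L>0$ so that $e^{\nu L}$ is a simple eigenvalue of $e^{L\mathcal A}$. Since $M_h(h)^{\lfloor L/h\rfloor}\to e^{L\mathcal A}$ in norm, this power has a nearby simple eigenvalue, with an eigenvector $Z_h(0)\to Z_\nu$ normalized by $\mathcal KZ_h(0)=1$.

By simplicity, $Z_h(0)$ is also an eigenvector of $M_h(h)$. The corresponding eigenvalue is $U_c(h)=1+O(h)$, so it equals $e^{\nu_hh}$ with $\nu_h$ bounded. ∎

### B. Main result

**Assumption 2.** $n\ge2$, and $\mathcal A$ has algebraically simple eigenvalues $\nu=\sigma+i\omega_*$ and $\bar\nu$, with $\omega_*>0$, that are not eigenvalues of $A$. All its other eigenvalues have real part less than $\sigma$.

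Let $P$ be the real spectral projection for this pair. Fix $T>\pi/\omega_*$, and define the normalized excitation levels
$$
\bar\mu_k(t)=\frac{\mu_k((t,t+T))}{|Z(t)|_0^2},\qquad \bar\gamma(x,t)=\frac{\gamma(x,(t,t+T))}{|Z(t)|_0^2}.
$$

**Theorem 2.** Let Assumption 2 hold, and let $Z(0)\in\mathcal H_1$ satisfy $PZ(0)\ne0$. There are $c,C>0$ independent of $Z(0)$, and $\epsilon_0,h_0>0$ depending on it, with the following properties.

(i) *Switched trigger.* Use (3) and (7) with $\epsilon\le\epsilon_0$. For all sufficiently large $t$, the window $(t,t+T)$ contains between $c/\epsilon$ and $C/\epsilon$ events, and
$$
\inf_x\bar\gamma(x,t)\ge c,\qquad c\le\bar\mu_2(t)\le\bar\mu_1(t)\le C,\qquad c\epsilon^2\le\bar\mu_k(t)\le C\epsilon^2\quad(3\le k\le n+1).
$$
If $\sigma<0$, the state also decays exponentially.

(ii) *Periodic sampling.* Use $t_j=jh$ with $h\le h_0$. For all sufficiently large $t$,
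$$
\bar\mu_k(t)\le C\exp\Big(-2\sqrt{\pi\lfloor(k+1)/4\rfloor/h}\Big)\qquad(3\le k\le n+1).
$$

(iii) *Continuous feedback.* With $U=\mathcal KZ$, $\bar\mu_k(t)\to0$ for $k\ge3$.

*Proof.* **Step 1: the dominant plane.** Since $\nu$ is not an eigenvalue of $A$, the PDE component of its eigenvector is a nonzero multiple of $\varphi(\cdot,\nu)$. Since $\nu$ is not real, $\Delta(\nu)\ne0$ and $\varphi(x,\nu)\neq0$ for every $x$. Also, the real and imaginary parts of $\varphi(\cdot,\nu)$ are linearly independent.

Consider a solution $Z_*$ of $\dot Z=\mathcal AZ$ in the range of $P$, with norm comparable to $1$ on $[0,T]$. Its input is $U_*=\operatorname{Re}(\alpha e^{\nu t})$ with $|\alpha|\asymp1$. Its regressor $z_*$ spans a fixed plane in $\mathbb R^{n+1}$, and
$$
\|u_*[t]\|\ge c,\qquad \inf_x\gamma_*(x)\ge c,\qquad \mu_{2,*}\ge c . \tag{9}
$$
Under continuous feedback, $Z-PZ$ is asymptotically negligible relative to $PZ$. This proves (iii).

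**Step 2: the triggered solution approaches this plane.** Put $\varrho_i=|Z-PZ|_i/|PZ|_1$ for $i=0,1$. Let $s$ be an event time with $m(s)\le|Z(s)|_1^2$ and $\varrho_1(s)\le R_0$, where $R_0\ge1$. The time $s=0$ qualifies for some $R_0$. Normalize $|PZ(s)|_1=1$.

By the spectral gap, we can choose $L_1=L_1(R_0)$ with two properties:

- for times at least $L_1$, the flow $e^{t\mathcal A}$ reduces both ratios by a factor of at least four;
- the oscillation of $\mathcal Ke^{t\mathcal A}Z(s)$ on $[L_1,L_1+1]$ is at least $ce^{\sigma L_1}$.

By Lemma 5 and (2), $U(s+t)$ is within $C\epsilon^{2/3}$ of $\mathcal Ke^{t\mathcal A}Z(s)$ on that interval. For small $\epsilon$ it cannot be constant there, so there is an event $s'\in[s+L_1,s+L_1+1]$. The same estimates give $m(s')\le C\epsilon^{4/3}\le|Z(s')|_1^2$ and
$$
\varrho_0(s')\le\tfrac12\varrho_0(s)+C\epsilon,\qquad \varrho_1(s')\le\tfrac12\varrho_1(s)+C\epsilon^{2/3}.
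$$
If $\sigma<0$, enlarging $L_1$ also gives $|Z(s')|_1\le\frac12|Z(s)|_1$.

Iterate this step. Once $\varrho_1\le1$, restart with $R_0=1$, which makes the constants independent of $Z(0)$. Eventually $\varrho_0\le C\epsilon$ and $\varrho_1\le C\epsilon^{2/3}$ along a sequence of such events with bounded gaps.

Now translate any sufficiently late window to $(0,T)$, and normalize $|Z|_0=1$ at its left end. Lemma 5, (2) and the formula for $\dot U_c$ provide a solution $Z_*$ as in Step 1 with
$$
\sup\big(|Z-Z_*|_1+|d|+|\dot U_c-\dot U_*|\big)\le C\epsilon^{2/3},\qquad \|d\|+\|z-z_*\|\le C\epsilon . \tag{10}
$$

**Step 3: consequences of (10).** The bounds on $\bar\gamma$, $\bar\mu_1$ and $\bar\mu_2$ follow from (9) and (10). Testing with vectors orthogonal to the plane of $z_*$ gives $\bar\mu_3\le C\epsilon^2$.

By Lemma 1 and (9), every jump in the window satisfies
$$
|J_j|\ge c\epsilon . \tag{11}
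$$
Since $\sum|J_j|\le C$, there are at most $C/\epsilon$ events.

The window also contains an interval of length $c$ on which $|\dot U_c|\ge c$. Suppose that the events cut it into $M$ pieces of lengths $h_j$. Then
$$
C\epsilon^2\ge\|d\|^2\ge c\sum h_j^3\ge cM^{-2},
$$
so there are at least $c/\epsilon$ events.

**Step 4: a reversal excites every direction.** Suppose that the lower bound on $\bar\mu_{n+1}$ fails. Then there are $\epsilon\to0$, windows satisfying (10), and real polynomials $N_\epsilon$ of degree at most $n$ with $|N_\epsilon|=1$, such that $y_\epsilon=N_\epsilon(\partial)\xi$ satisfies $\|y_\epsilon\|=o(\epsilon)$.

Pass to a subsequence along which $N_\epsilon\to N\ne0$, the solutions $Z_*$ converge, and $d/\epsilon\rightharpoonup\bar d$ in $L^2(0,T)$. For $\phi\in\mathcal G$ supported in $(0,T)$, (6) gives
$$
\int\bar d\;N(-\partial)\phi=\lim\frac1\epsilon\int y_\epsilon\,F(-\partial)\phi=0 .
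$$
Thus $N(\partial)\bar d=0$, and $\bar d$ agrees almost everywhere with a continuous function.

Let $[b_1,b_2]\subset(0,T)$ be an interval on which the limiting $\dot U_*$ is positive. Between events $\dot d=\dot U_c$, so by (10) the inter-event intervals meeting $[b_1,b_2]$ have length $O(\epsilon^{2/3})$. On each of them, $d$ starts at zero and has slope $\dot U_*(t_j)+o(1)$. Its mean there is therefore $(\frac12+o(1))J_{j+1}$, with $J_{j+1}>0$. By (11),
$$
\int_{b_1}^{b_2}\bar d\ge c\,(b_2-b_1),
$$
where $c$ does not depend on the interval. The same argument applies where $\dot U_*<0$. Hence
$$
\bar d\,\operatorname{sign}\dot U_*\ge c\quad\text{almost everywhere on }(0,T).
$$
Because $T>\pi/\omega_*$, the function $\dot U_*$ changes sign inside the window. This contradicts the continuity of $\bar d$ and proves (i).

**Step 5: periodic sampling.** Take $L=\pi/(2\omega_*)$ in the proof of Lemma 6. By norm convergence, the perturbed conjugate pair remains dominant for small $h$, and its spectral projection tends to $P$. Therefore, as $t\to\infty$,
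$$
Z(t)=\operatorname{Re}(\alpha Z_h(t))+o(|e^{\nu_ht}|)\quad\text{in }\mathcal H_1,\qquad \alpha\neq0 .
$$
The real and imaginary parts of $Z_\nu$ are independent, so $|Z(t)|_0\asymp|\alpha e^{\nu_ht}|$.

Put $l=\lfloor(k+1)/4\rfloor$. The harmonics $s_{l'}$ with $|l'|<l$, together with their conjugates, are the roots of a real polynomial of degree $4l-2\le k-1$. Lemma 3 with $\Omega=2\pi l/h-C$ proves (ii). ∎

### C. Consequence for parameter estimation

Fix $g>0$, and run the following gradient identifiers alongside the loop, without feeding their estimates back:
$$
\dot{\hat\Theta}=g\,\frac{(\dot X-\hat\Theta z)z^T}{|Z|_0^2},\qquad \hat\lambda_t=g\,\frac{(u_t-u_{xx}-\hat\lambda u)u}{|Z|_0^2}.
$$
Here $\hat\Theta$ estimates all entries of $[A\ B]$. The constants below may depend on $g$.

**Corollary 2.** In the setting of Theorem 2, start these identifiers at a sufficiently large time. Under the switched trigger, $\hat\Theta\to[A\ B]$ exponentially at a rate of at least $c\epsilon^2$. Also, $\hat\lambda\to\lambda$ uniformly on $(0,1)$ at a rate of at least $c$, for any bounded initial estimate. Under periodic sampling, some initial error in $\hat\Theta$ takes a time of at least
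$$
c\exp\big(2\sqrt{\pi\lfloor(n+2)/4\rfloor/h}\big)
$$
to halve.

*Proof.* Put $\bar z=z/|Z|_0$. Each row $e$ of the error obeys $\dot e=-g\bar z\bar z^Te$, so $\frac{d}{dt}|e|^2=-2g(\bar z^Te)^2$. On a late window $(t,t+T)$, $|Z|_0$ varies by a bounded factor and $\|\bar z\|\le C$. The standard estimate [16]
$$
\|\bar z^Te(t)\|\le(1+g\|\bar z\|^2)\,\|\bar z^Te\|,
$$
with $e(t)$ frozen on the left, gives $|e(t+T)|^2\le(1-c\epsilon^2)|e(t)|^2$. The scalar version of this argument treats $\hat\lambda$.

For periodic sampling, Step 5 with $k=n+1$ provides a fixed unit vector $v$ such that $\|v^T\bar z\|^2\le\beta$ on every late window. Here $\beta$ is a constant multiple of the bound in (ii). Start from $e=v$. Since $2g\int(\bar z^Te)^2\le1$, the Cauchy–Schwarz inequality gives $|v^Te-1|\le\sqrt{g\beta M/2}$ throughout the first $M$ windows. ∎

### D. Real modes

**Proposition 1.** Let $\sigma\ne0$ be a real, algebraically simple eigenvalue of $\mathcal A$ whose eigenvector is not annihilated by $\mathcal K$. For small $h$ and any $\tau\in(0,h)$, there is $\lambda_d\asymp h/(h^3-\tau^3)$ with the following property. The solution $Z_h$ of Lemma 6 solves the switched loop (3), with events at $jh$, when started from the post-event value $m(0)=\omega_0J_0^2$, where $J_0=1-e^{-\nu_hh}$. Along it,
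$$
\bar\mu_k\le C\exp\big(-2\sqrt{\pi\lfloor k/2\rfloor/h}\big)\qquad(2\le k\le n+1).
$$

*Proof.* On $[0,h)$ we have $\dot d=\sigma+o(1)$. The PDE component of the eigenvector is nonzero because its boundary input is $1$, so $\|u[t]\|\asymp1$. The derivative of $\|u[t]\|^2$ is bounded by the energy identity. Hence $d^2/\|u\|^2$ is increasing on $(0,h)$. Now
$$
e^{\eta t}m(t)=\omega_0J_0^2+\int_0^te^{\eta s}\big(\kappa_1\|u[s]\|^2-\lambda_dd^2\mathbf 1_{\{s>\tau\}}\big)ds .
$$
Choose $\lambda_d$ so that this vanishes at $t=h$, which gives the stated order. The integrand changes sign only once, from positive to negative, so $h$ is the first zero. The reset multiplies $m(0)$ by $e^{2\nu_hh}$, and homogeneity repeats the cycle. Finally, apply Lemma 3 with $\Omega=2\pi\lfloor k/2\rfloor/h$. ∎

When $\tau/h$ is a small fixed number, these parameters satisfy (7) with $\epsilon\asymp h$. The lower bound in Theorem 2(i) therefore fails along real modes. Since $|J_0|\asymp h$, these closed-loop solutions also attain the exponent of Theorem 1(a) for every even $k$, with event spacing $h$.

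## VI. Example

The simulation model of [1] has $q=15$, $0\le\lambda\le20$, and
$$
A=\begin{pmatrix}\theta&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K=-\big(1+(\theta+1)^2,\ \ \theta+2\big).
$$
Under the nominal backstepping gain, the spectrum of $\mathcal A$ consists of the eigenvalues of $A+BK$ and the numbers $-\varsigma^2$ with
$$
\varsigma\tan\varsigma=q-\tfrac12\int_0^1\lambda\,dx\ge5 .
$$
The matrix $A+BK$ has eigenvalues $-1\pm i$. Every positive root $\varsigma$ exceeds $1$, because $\tan1<5$. As $A$ has real spectrum, Assumption 2 holds for every $\theta$.

Only one entry of $A$ is unknown in [1]. Suppose instead that a whole row of $[A\ B]$ must be learned, so that the relevant level is $\bar\mu_3$. For small event spacing $h$, this level has order $h^2$ under the trigger, and is at most $Ce^{-2\sqrt{\pi/h}}$ under a clock. At $h=10^{-2}$, these two expressions, without their constants, are $10^{-4}$ and about $4\times10^{-16}$.

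## VII. Conclusion

One nonzero jump of a held input determines $\lambda$, $A$ and $B$ from state measurements, and Theorem 1 gives the worst-case conditioning up to powers of the dwell time. With a dominant oscillatory mode, the switched trigger supplies exponentially more persistent excitation than periodic sampling at a comparable rate.

Theorem 2 is restricted to fixed gains. It does not show that the Lyapunov update laws of [1] converge to the true parameters, and extending it to gains that follow the estimates remains open.

## Appendix

### A. Proof of Lemma 2

For $\phi\in\mathcal G$, put $v_k(x)=\int u(x,t)(-\partial)^k\phi(t)\,dt$. By (1),
$$
v_k''+\lambda v_k=v_{k+1},\qquad v_k'(0)=0,\qquad v_0'(1)+qv_0(1)=\int U\phi .
$$
Let $\mathcal Rf$ solve $v''+\lambda v=f$ with $v(0)=v'(0)=0$. The kernel of $\mathcal R$ is bounded by $C(x-y)$ and its $x$-derivative by $C$. Hence
$$
\|\mathcal R^kf\|_{C^1}\le \frac{C^k\sup|f|}{(2k-1)!}.
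$$
With $\varphi_0=\varphi(\cdot,0)$, we have $\varphi(\cdot,s)=\sum_ks^k\mathcal R^k\varphi_0$. Iterating $v_k=v_k(0)\varphi_0+\mathcal Rv_{k+1}$ gives
$$
v_0=\sum_{k<M}v_k(0)\,\mathcal R^k\varphi_0+\mathcal R^Mv_M .
$$
Since $\sup|v_M|\le C^{M+1}(M!)^{4/3}$, the remainder tends to zero in $C^1$. Therefore
$$
u(x,\cdot)=\varphi(x,\partial)\chi(\partial)\xi,\qquad U=D(\partial)\xi,\qquad d=F(\partial)\xi,
$$
where $F=\chi\int_0^1H\varphi\,dx+N_{(G^T,0)}-D$. All these operators commute, which proves (5) and (6). ∎

### B. Proof of Theorem 1(b)

The function $N(s)=\varphi(x,s)$ is not a polynomial, so Hermite interpolation no longer applies. We first isolate a jump approximately, using frequencies that avoid the zeros of $N$. We then remove the error by a telescoping argument of Lebeau–Robbiano type [17].

Put $Y=e^{(1-x)\sqrt{\pi/\tau}}\gamma(x,I)^{1/2}$.

**Claim.** There is $p_0$, independent of $x$ and $\tau$, with the following property. Let $p\ge p_0$ be an integer and $r=p^{-1/6}$. If $[t_j-r,t_j+r]\subset I$, then
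$$
|J_j|\le\tau^{-4}\Big(e^{p/4}Y+e^{-p}\max_{|t_i-t_j|\le r}|J_i|\Big). \tag{12}
$$

*Construction of the test function.* Translate so that $t_j=0$. Apply Lemma 4 to the at most $3/\tau$ jumps in $[-r,r]$. Put $W=p^{7/4}$, and let $b$ be the $p$-fold convolution of the uniform probability density on $[-W/p,W/p]$. Define
$$
\hat\Psi(\omega)=(\hat S*b)(\omega-\pi/\tau-3W),\qquad \hat\psi(\omega)=\frac{\hat\Psi(\omega)}{N(i\omega)},\qquad \phi(t)=\rho(t/r)\psi(t).
$$
Then $\Psi(0)=1$, and $\Psi$ vanishes at the other jumps in $[-r,r]$. Moreover,
$$
\operatorname{supp}\hat\Psi\subset[2W,\,2\pi/\tau+4W],\qquad \|\hat\Psi^{(l)}\|_1\le C\tau^{-2}(p/W)^l\quad(0\le l\le p).
$$

If $\omega\ge2W$ and $|\zeta-\omega|\le W$, then $|\zeta|\ge W$, $|\arg(i\zeta)|\le2\pi/3$, and $|\sqrt{i\zeta}-\sqrt{i\omega}|\le\sqrt W$. By (4),
$$
\frac1{|N(i\zeta)|}\le \frac{Ce^{\sqrt W}}{w_x(\omega)},\qquad w_x(\omega)=e^{x\sqrt{|\omega|/2}} .
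$$
Cauchy's estimates and Leibniz's rule now give
$$
\|w_x\hat\psi^{(l)}\|_1\le C\tau^{-2}e^{\sqrt W}(2p/W)^l\qquad(0\le l\le p). \tag{13}
$$

*Error caused by the cutoff.* We have $\hat\phi(\omega)=\int\hat\rho(\alpha)\hat\psi(\omega-\alpha/r)\,d\alpha$, so $\phi\in\mathcal G$. Since $\rho=1$ near $0$, $\hat\rho$ has integral one and all its higher moments vanish. Taylor's formula and the submultiplicativity of $w_x$ give
$$
\|w_x(\hat\phi-\hat\psi)\|_1\le\frac{\|w_x\hat\psi^{(p)}\|_1}{p!}\int|\hat\rho(\alpha)|\,|\alpha/r|^p\,e^{\sqrt{|\alpha|/r}}\,d\alpha .
$$
Let $|\hat\rho(\alpha)|\le Ce^{-c|\alpha|^{3/4}}$. Young's inequality gives $\sqrt{|\alpha|/r}\le\frac c2|\alpha|^{3/4}+Cr^{-3/2}$. The integral is therefore at most $e^{Cr^{-3/2}}(Cp^{4/3}/r)^p$.

Now use (13), together with $\sqrt W=p^{7/8}$, $r^{-3/2}=p^{1/4}$ and $p^{4/3}/(rW)=p^{-1/4}$. Since $|N(i\omega)|\le Cw_x(\omega)$, we obtain
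$$
\sup|N(-\partial)\phi-\Psi|\le\tau^{-2}(Cp^{-1/4})^p . \tag{14}
$$

*Size of the test function.* Let $w(\omega)=(1+|\omega|)^2e^{\sqrt{|\omega|/2}}$. By (4), (13) with $l=0$, and the support of $\hat\psi$,
$$
\sup|\Delta(-\partial)\phi'|\le C\|w\hat\psi\|_1\int|\hat\rho(\alpha)|\,w(\alpha/r)\,d\alpha\le\tau^{-4}e^{Cp^{7/8}}e^{(1-x)\sqrt{\pi/\tau}} . \tag{15}
$$
Testing the second identity in (5) with $\phi'$ gives
$$
-\sum_{|t_i|\le r}J_i\,\big(N(-\partial)\phi\big)(t_i)=\int u(x,t)\,\Delta(-\partial)\phi'\,dt .
$$
Together with (14) and (15), this proves (12) for large $p$.

*Telescoping.* Return to the origin $t_*=0$. Set
$$
p_1=\max\{p_0,\lceil8\log(1/\tau)\rceil\},\qquad p_l=2^{l-1}p_1,\qquad r_l=p_l^{-1/6}.
$$
Enlarge $p_0$, depending on $T$, so that $\sum_lr_l<T$. Let $M_l$ be the largest $|J_i|$ with $|t_i|\le r_1+\dots+r_{l-1}$, so that $M_1=|J|$. Since $\tau^{-4}\le e^{p_l/2}$, (12) gives
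$$
M_l\le\tau^{-4}e^{p_l/4}Y+e^{-p_l/2}M_{l+1}.
$$
The sequence $M_l$ is bounded because there are finitely many jumps. Iterating, and using $p_1+\dots+p_{l-1}=p_l-p_1$, we obtain
$$
|J|\le\tau^{-4}Y\sum_{l\ge1}e^{p_1/2-p_l/4}\le C\tau^{-4}e^{p_1/4}Y\le C\tau^{-6}Y .
$$
This is (b). ∎

## References

[1] H. Yuan, J. Wang, and M. Diagne, "Switched event-triggered adaptive control of reaction-diffusion PDE-ODE with neural operator implementation," arXiv:2606.02114, 2026.

[2] V. S. Dolk, D. P. Borgers, and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least squares," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] J. Wang and M. Krstic, "Event-triggered adaptive control of a parabolic PDE–ODE cascade with piecewise-constant inputs and identification," *IEEE Trans. Autom. Control*, vol. 68, 2023.

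[5] Y. Jiang and J. Wang, "Output-positive adaptive control of parabolic PDE-ODE cascades," arXiv:2602.04656, 2026.

[6] V. G. Lopez and M. A. Müller, "On a continuous-time version of Willems' lemma," in *Proc. IEEE Conf. Decision and Control*, 2022.

[7] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, and F. Allgöwer, "A quantitative and constructive proof of Willems' fundamental lemma and its implications," arXiv:2208.00905, 2022.

[8] D. López-Montero, "Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications," arXiv:2609.25431, 2026.

[9] Z.-X. Zhao, M. K. Banda, and B.-Z. Guo, "Simultaneous identification of diffusion coefficient, spacewise dependent source and initial value for one-dimensional heat equation," *Math. Methods Appl. Sci.*, vol. 40, 2017.

[10] I. Gustavsson, L. Ljung, and T. Söderström, "Identification of processes in closed loop: identifiability and accuracy aspects," *Automatica*, vol. 13, 1977.

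[11] L. Sun, H. Ohmori, and A. Sano, "Output intersampling approach to direct closed-loop identification," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[12] H. Tanabe, *Equations of Evolution*. Pitman, 1979.

[13] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*. Academic Press, 1987.

[14] B. Laroche, P. Martin, and P. Rouchon, "Motion planning for the heat equation," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[15] N. Levinson, *Gap and Density Theorems*. American Mathematical Society, 1940.

[16] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[17] L. Miller, "A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 14, 2010.
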